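# ON MULTIFLOW LOCKING IN A GIVEN GRAPH

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the locking theorem of Karzanov and Lomonosov, a 3-cross-free family of terminal sets can be locked in every graph. Frank, Karzanov, and Sebő [*SIAM J. Discrete Math.*, 10 (1997), pp. 158–170] pointed out that the intervals of the outer face of a planar graph can be locked as well, although they cross freely. We determine all pairs of a graph and a family for which a fractional locking multiflow exists under every capacity function. They are characterized by two kinds of forbidden subtrees, with four and with six terminals. For 4-cross-free families and inner Eulerian capacities the same condition yields an integer multiflow. We also show that the planar theorem, in its integer form, extends to the projective plane and to no other surface.

**Key words.** multiflow, locking, edge-disjoint paths, forbidden subgraphs, projective plane

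**AMS subject classifications.** 05C38, 05C10, 90B10, 90C27

## 1. Introduction.

Let $G=(V,E)$ be an undirected graph with a set $T\subseteq V$ of *terminals*. The remaining nodes are called *inner*. Given capacities $c:E\to\mathbf R_+$, a *multiflow* is a nonnegative weighting of paths between distinct terminals that respects $c$. A set $A\subseteq T$ *separates* a path if it contains exactly one of its ends. The total weight of the paths separated by $A$ is at most $\lambda(A)$, the minimum capacity of a cut between $A$ and $T-A$. If equality holds for every member $A$ of a family $\mathcal L$, the multiflow *locks* $\mathcal L$.

Two subsets of $T$ *cross* if they divide $T$ into four nonempty parts. A family is *$k$-cross-free* if no $k$ of its members cross pairwise. An integer function $c$ is *inner Eulerian* if its sum at every inner node is even. Karzanov and Lomonosov [8] proved that under such capacities a 3-cross-free family is locked by an integer multiflow. As long as the graph is arbitrary, no other family has this property [9].

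In a remark following their proof of this theorem, Frank, Karzanov, and Sebő [4] note that more is true for special graphs. If $G$ is planar and Eulerian and $T$ lies on the outer face, then all intervals of $T$ can be locked, which is equivalent to a result of [6]. One of these two theorems restricts only the family, while the other ties the family to the graph. This suggests asking what they have in common. Let us call $\mathcal L$ *lockable in $G$* if a locking multiflow exists for every $c$. Which families are lockable in a given graph?

A *$T$-tree* is a subtree of $G$ whose leaves are terminals and whose other nodes are inner. We say that $\mathcal L$ *induces* a bipartition of a set of terminals if some member of $\mathcal L$ includes one part and is disjoint from the other. There are two kinds of *obstructions*.

- A *4-obstruction* is a $T$-tree with four leaves on which $\mathcal L$ induces all three bipartitions into pairs.
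- A *6-obstruction* is a $T$-tree with six leaves $t_1,\dots,t_6$ such that some edge of the tree separates $t_1,t_3,t_5$ from $t_2,t_4,t_6$, and $\mathcal L$ induces the three bipartitions with a part $\{t_i,t_{i+1},t_{i+2}\}$, $i=1,2,3$.

THEOREM 1.1. *A family $\mathcal L$ is lockable in $G$ if and only if $G$ contains no obstruction for $\mathcal L$.*

An obstruction needs three pairwise crossing sets. It also cannot occur for the intervals of a face of a planar graph. Hence Theorem 1.1 contains the fractional forms of both theorems above. We obtain edge-disjoint paths in two cases, which contain the integer forms.

THEOREM 1.2. *A 4-cross-free family $\mathcal L$ is locked by an integer multiflow for every inner Eulerian $c$ if and only if $G$ contains no obstruction for $\mathcal L$.*

THEOREM 1.3. *Let $\Sigma$ be a compact connected surface with one boundary circle. Let $G$ be embedded in $\Sigma$ with $T$ on the boundary, and let $c$ be inner Eulerian. If $\Sigma$ is a disc or a Möbius band, then an integer multiflow locks all intervals of $T$. For every other $\Sigma$ there are such $G$ and $c$ for which not even a fractional multiflow does so.*

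We do not know whether Theorem 1.2 holds for all families; see section 6.

To our knowledge the question has not been considered before. Hirai [5] characterized the families of partial cuts that are lockable in all graphs. Closest in spirit are the characterizations, by excluded minors, of the supply graphs or supply-demand pairs for which the cut condition suffices [2, 11]. The absence of 4-obstructions is the weak compatibility of Bandelt and Dress [1], applied to each component of $G-T$. The smallest 6-obstruction arises in Karzanov's study of extensions of the metric of a six-circuit [7]. The chains of section 3 are the augmenting sequences of [8, 10], and Lemma 3.2 adapts a structure theorem of Dress, Huber, and Moulton [3]. The main new ingredient is the inequality of section 4.

In what follows we use walks in place of paths when convenient. Terminals occur on a walk only as its ends. This is no loss, since breaking a path at a terminal cannot spoil locking. Two walks or subgraphs *avoid* each other if they have no common node; otherwise they *meet*.

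## 2. The obstructions.

We first prove necessity in Theorems 1.1 and 1.2. Let an obstruction be given. Assign capacity 0 to the edges outside it, and to each of its edges the number of leaves on the smaller side. In a 6-obstruction, lower the capacity of the distinguished edge from 3 to 1. The resulting function is inner Eulerian.

In a 4-obstruction every pairing of the leaves can be routed, so the three sets in question have $\lambda=2$. A multiflow has total weight at most 2, and each path is separated by only two of the sets. Hence they cannot all be locked.

In a 6-obstruction the pairs $t_1t_5$, $t_2t_4$, $t_3t_6$ can be routed simultaneously. By symmetry all three sets have $\lambda=3$. A locking multiflow would therefore have weight 3 and use only paths from $t_i$ to $t_{i+3}$. All these paths pass through the edge of capacity 1, which is impossible.

For sufficiency in Theorem 1.1 we may assume, by continuity and scaling, that $c$ is integer and inner Eulerian. Replace each edge $e$ by $c(e)$ parallel edges. Then split each terminal into nodes of degree one, which belong to the same members of $\mathcal L$ as the original terminal, and delete the components without terminals. We call the result a *network*. Its edges have capacity one, and we keep the letter $T$ for its terminals.

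This operation does not change the locking problem. It creates no obstruction, because the leaves of an obstruction are pairwise separated by $\mathcal L$ and so come from distinct terminals of $G$.

In a connected network any four terminals are the leaves of a $T$-tree. Two disjoint trees can be joined by a shortest path. Thus we have the following.

(2.1) *If a connected network has no obstruction and $\mathcal L$ induces the three bipartitions above on $t_1,\dots,t_6$, then a connected subgraph containing $t_1,t_3,t_5$ meets every connected subgraph containing $t_2,t_4,t_6$.*

## 3. Reduction to half-circles.

A set $A$ is *perfect* in a network if $\lambda(A)=|T|/2$. A *decomposition* is a partition of the edges into trails between terminals. Every family of edge-disjoint paths between terminals extends to a decomposition: split the unused edges into trails between terminals and closed trails, and insert the closed trails successively into trails that they meet.

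An *$A$-chain* of a decomposition is a sequence $P_0,\dots,P_{m+1}$ of its trails, with repetitions allowed, together with inner nodes $x_0,\dots,x_m$ such that:

- $P_0$ has both ends in $A$ and contains $x_0$;
- $P_{m+1}$ has both ends outside $A$ and contains $x_m$;
- for $1\le t\le m$ we have $P_t=U_tW_tD_t$, where $U_t$ leads from $A$ to $x_t$, $W_t$ from $x_t$ to $x_{t-1}$, and $D_t$ from $x_{t-1}$ to $T-A$.

LEMMA 3.1. *A decomposition that does not lock $A$ has an $A$-chain. The set $A$ is perfect in any network formed by one copy of $P_0$, one copy of $P_{m+1}$, and at least one copy of each other trail of an $A$-chain.*

*Proof.* Direct the trails separated by $A$ away from $A$. Let $X$ be the smallest set that includes $A$ and all trails with both ends in $A$, and that contains, with any node of a directed trail, all earlier nodes of that trail. If $X$ meets a trail with both ends outside $A$, we obtain a chain. Otherwise $X\cap T=A$, and the cut defined by $X$ has one edge on each directed trail and no other edges. Then $A$ is locked.

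For the second statement let $n$ be the number of directed trails in the new network, so that $|A|=|T|/2=n+2$. Every cut defined by a set $X$ with $X\cap T=A$ has at least $n$ edges, and its size has the parity of $|A|$. If it had exactly $n$ edges, then $x_0,x_1,\dots,x_m$ would belong to $X$ in turn, and $P_{m+1}$ would cross the cut too. Hence $\lambda(A)\ge n+2$. □

In the next lemma locking may be understood throughout in the fractional sense or throughout in the integer sense.

LEMMA 3.2. *Suppose that a connected network has no 4-obstruction and all members of $\mathcal L$ are perfect. Suppose also that $\mathcal L$ cannot be locked, but every proper subfamily can. Then $k:=|\mathcal L|\ge2$, and $T$ has a partition into nonempty classes $S_1,\dots,S_k,S'_1,\dots,S'_k$ such that, up to complementation, the members of $\mathcal L$ are*
$$A_l=S_1\cup\dots\cup S_l\cup S'_{l+1}\cup\dots\cup S'_k\qquad(l=1,\dots,k).$$

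*Proof.* Menger's theorem gives $k\ge2$. Each member has $|T|/2$ elements, so two noncrossing members would be equal or complementary. Hence the members cross pairwise.

Three members assign to each terminal a vertex of the 3-cube. As there is no 4-obstruction, some even vertex and some odd vertex are unused. Two adjacent vertices cannot both be unused, since the sets cross. Therefore exactly one antipodal pair is unused. In other words, for distinct $A,B,C\in\mathcal L$:

(3.1) *$A$ splits two opposite ones of the four parts determined by $B$ and $C$, and the other two parts lie on opposite sides of $A$.*

Call a subfamily of size $h$ *circular* if its members are, up to complementation, the halves of a cyclic arrangement of $2h$ nonempty classes partitioning $T$. Two members form a circular subfamily. Let $\mathcal L'$ be circular and $A\in\mathcal L-\mathcal L'$. For each class apply (3.1) to the two members of $\mathcal L'$ that bound it.

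If $A$ splits some class, then it splits the opposite class, and the two remaining arcs lie on opposite sides of $A$. So $\mathcal L'+A$ is circular. If $A$ splits no class, then any two opposite classes lie on opposite sides of $A$. A multiflow locking $\mathcal L-A$ has weight $|T|/2$ and joins only opposite classes, so it locks $A$ too. This is a contradiction, and by induction $\mathcal L$ is circular. □

A walk from $S_r$ to $S'_r$ will be called a *diameter* with *label* $r$. A trail separated by all of $A_1,\dots,A_{k-1}$ is a diameter, or joins $S_1$ and $S_k$, or joins $S'_1$ and $S'_k$. Hence:

(3.2) *In an $A_k$-chain of a decomposition locking $A_1,\dots,A_{k-1}$, the trail $P_0$ joins $S_1$ and $S_k$, the trail $P_{m+1}$ joins $S'_1$ and $S'_k$, and the other trails are diameters.*

## 4. An inequality for shortest walks.

In this section the network is connected, has no obstruction, and has classes as in Lemma 3.2. Let $\ell$ be a real length function on its edges. We assume that edges between inner nodes have nonnegative length and that every diameter has nonnegative length. A diameter of length zero is *tight*.

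For an inner node $v$ let $f_r(v)$ and $g_r(v)$ denote the minimum length of a walk from $v$ to $S_r$ and to $S'_r$, respectively. Then $f_r+g_r\ge0$. On a tight diameter with label $r$ equality holds at every inner node, and the two parts into which such a node divides the diameter are shortest walks.

A *scheme* consists of inner nodes $x_0,\dots,x_m$, tight diameters $P_t=U_tW_tD_t$ with labels $j_t$ $(1\le t\le m)$, and two further sequences of labels. As in a chain, $W_t$ leads from $x_t$ to $x_{t-1}$. The *lower* sequence $(p_t)$ and the *upper* sequence $(q_t)$ must satisfy
$$p_1\ge\dots\ge p_m,\qquad q_1\le\dots\le q_m,\qquad p_t\le j_t\le q_t .$$
A *run* is a maximal set of indices $s+1,\dots,t$ on which one of these two sequences is constant. A run with value $r$ *charges* $f_r(x_s)$ to $x_s$ and $g_r(x_t)$ to $x_t$. The *cost* of the scheme is the sum of all charges. The empty scheme has cost zero.

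LEMMA 4.1. *Every scheme has nonnegative cost.*

*Proof.* For $t\ge1$ let $\rho_t$ be the sum of the charges to $x_t,\dots,x_m$. Deleting the indices $1,\dots,t$ from a scheme leaves a scheme of cost at most
$$\rho_t+f_{p_t}(x_t)+f_{q_t}(x_t).\tag{4.1}$$
If a run with value $r$ ends at $t$, the corresponding term $f_r(x_t)$ may be replaced by $-g_r(x_t)$.

In passing from $x_0$ to $x_1$ the function $f_{j_1}$ decreases by $\ell(W_1)$, and no $f_r$ increases by more than $\ell(W_1)$. Therefore:

(4.2) *If $j_1\in\{p_1,q_1\}$, then deleting the index 1 does not increase the cost.*

Suppose that a scheme of negative cost exists. Choose one with minimum $m$, then with the fewest edges in $W_1,\dots,W_m$, and then with the fewest runs. Write $p,j,q$ for $p_1,j_1,q_1$. The cost is $f_p(x_0)+f_q(x_0)+\rho_1$. By minimality, (4.1) and its variants are nonnegative for every $t\geq 1$.

CLAIM 1. *Let $\Pi$ be a walk from $S_{p_t}$ to $S_{q_t}$ with $\ell(\Pi)+\rho_t<0$.*

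(a) *If $t\ge2$, then $\Pi$ avoids $W_t$ and $D_t$.*

(b) *If a run with value $r$ ends at $t$, then $\Pi$ avoids every shortest walk from $x_t$ to $S'_r$.*

*Proof.* In (a), a common inner node $z$ could serve as the initial node of a scheme on the indices $t,\dots,m$. Its cost would be $f_{p_t}(z)+f_{q_t}(z)+\rho_t\le\ell(\Pi)+\rho_t<0$.

In (b), let $r=q_t$, say. If the two walks meet, they can be rearranged into a diameter and a walk from $S_{p_t}$ to $x_t$. So $\ell(\Pi)+g_r(x_t)\ge f_{p_t}(x_t)$, and $\rho_t+f_{p_t}(x_t)-g_r(x_t)<0$. This contradicts the variant of (4.1). □

For each lower run, with value $r$ and indices $s+1,\dots,t$, fix a shortest walk $I_r$ from $S_r$ to $x_s$. Fix also a shortest walk $J$ from $S_q$ to $x_0$.

CLAIM 2. *If $r>r'$ are the values of consecutive lower runs, then $I_r$ avoids $I_{r'}$.*

*Proof.* Let the first of these runs have the indices $s+1,\dots,t$. If the walks meet, then $f_{r'}(x_s)+f_r(x_t)\le f_r(x_s)+f_{r'}(x_t)$. Changing the value of that run to $r'$ lowers the cost by at least $f_r(x_t)+g_r(x_t)\ge0$, and it reduces the number of runs. □

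CLAIM 3. *We have $p<j<q$ and $\ell(W_1)>0$. There is a walk $O$ from $x_1$ to a class $S'_b$, with $p\le b\le q$ and $b\ne j$, such that $U_1\cup O$ avoids $I_p\cup J\cup D_1$.*

*Proof.* By (4.1), $f_p(x_1)+f_q(x_1)>f_p(x_0)+f_q(x_0)$. Hence $\ell(W_1)>0$, and
$$f_r(x_1)>f_r(x_0)-\ell(W_1)\qquad\text{for } r=p,q.$$
In particular $p<j<q$. If $U_1$ met $I_p$ or $J$, we would have $f_r(x_1)+f_j(x_0)\le f_r(x_0)+f_j(x_1)$ for the corresponding $r$, contrary to this inequality. If $U_1$ met $D_1$, there would be a diameter of negative length.

If some run ends at 1, let $b$ be its value and let $O$ be a shortest walk from $x_1$ to $S'_b$. Otherwise $m\ge2$ and $\rho_2=\rho_1$, and we put $b=j_2$, $O=D_2$. In both cases $O$ avoids $I_p\cup J$, by Claim 1 applied to the walk formed by $I_p$ and $J$.

Suppose that $b=j$ or that $O$ meets $D_1$. Since $g_j(x_1)=g_j(x_0)+\ell(W_1)$, either assumption gives
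$$g_b(x_0)\le g_b(x_1)-\ell(W_1).$$
If a run ends at 1, say with $b=q$, then
$$\rho_1+f_p(x_1)-g_q(x_1)\le\rho_1+f_p(x_0)-g_q(x_0)\le\rho_1+f_p(x_0)+f_q(x_0)<0,$$
which is impossible. In the other case $U_2W_2W_1$, followed by a shortest walk from $x_0$ to $S'_b$, is a tight diameter. The indices 1 and 2 can then be merged at no cost, contrary to the minimality of $m$. □

Reversing the order of the labels interchanges the lower and upper sequences, so we may assume that $b<j$.

We now try to replace the first upper run by smaller labels, beginning with $j$. A *state at $t$*, defined when $q_1=\dots=q_t=q$, consists of the following.

1. Labels $j=q'_1\le\dots\le q'_t=a<q$ with $j_s\le q'_s$. We denote by $\mu$ the total charge of this sequence to $x_0,\dots,x_{t-1}$.
2. A walk $\Lambda$ from $S_q$ to $S'_a$ with $\mu+\ell(\Lambda)\le f_q(x_0)$.
3. A common node $z$ of $I_{p_t}$ and $\Lambda$ such that the walk $\Pi$ formed by their initial parts up to $z$ satisfies $\ell(\Pi)+\rho_t<0$.
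4. A connected subgraph $K$ that contains $U_1$, $O$, and $x_t$ and avoids $\Lambda\cup\Pi$.

A state at 1 is given by $\Lambda=JD_1$, $z=x_0$, and $K=U_1\cup O$. Here $\mu=f_j(x_0)=-\ell(D_1)$.

CLAIM 4. *In a state at $t$, the subgraph $\Lambda\cup\Pi$ meets every walk from $K$ to a class $S'_r$ with $r>a$, and every walk from $K$ to a class $S_r$ with $r<p_t$.*

*Proof.* The connected subgraph $\Lambda\cup\Pi$ has terminals in $S_{p_t},S_q,S'_a$, and $K$ has terminals in $S_j,S'_b$. Recall that $p_t\le b<j\le a<q$. In the first case apply (2.1) to the cyclic order $S_{p_t},S_j,S_q,S'_b,S'_a,S'_r$ and the sets $A_b,A_a,A_k$. In the second apply it to $S_r,S_{p_t},S_j,S_q,S'_b,S'_a$ and the sets $A_r,A_b,A_a$. □

We show that a state at $t$ leads to a contradiction or to a state at $t+1$. This will finish the proof, because the upper run ends at $m$ at the latest.

*Step* 1. Suppose that the upper run ends at $t$. A shortest walk from $x_t$ to $S'_q$ avoids $\Pi$ by Claim 1(b), so it meets $\Lambda$ by Claim 4. Rearranging the two walks into a diameter and a walk from $x_t$ to $S'_a$, we get $\ell(\Lambda)+g_q(x_t)\ge g_a(x_t)$. Hence
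$$\mu+g_a(x_t)\le f_q(x_0)+g_q(x_t).$$
So replacing $q_1,\dots,q_t$ by $q'_1,\dots,q'_t$ does not increase the cost. As $q'_1=j$, (4.2) contradicts the minimality of $m$. From now on $t<m$ and $q_{t+1}=q$.

*Step* 2. We arrange that $\Pi$ starts in $S_{p_{t+1}}$ and satisfies $\ell(\Pi)+\rho_{t+1}<0$. If $p_{t+1}=p_t$, this holds already.

Let $r=p_{t+1}<p_t$. The walk $I_r$ ends at $x_t\in K$ and avoids $I_{p_t}$ by Claim 2. By Claim 4, its first node $z'$ in $K\cup\Lambda$ lies on $\Lambda$. Let $\Pi'$ consist of the initial parts of $I_r$ and $\Lambda$ up to $z'$. Then $\Pi'$ avoids $K$, and
$$\ell(\Lambda)+f_r(x_t)\ge\ell(\Pi')+g_a(x_t).$$
Let $\nu$ be the total charge of the lower runs within $1,\dots,t$. The scheme on these $t<m$ indices with upper sequence $q'$ has nonnegative cost, that is, $\nu+\mu+g_a(x_t)\ge0$. Therefore
$$0>\nu+f_q(x_0)+f_r(x_t)+\rho_{t+1}\ge\nu+\mu+\ell(\Lambda)+f_r(x_t)+\rho_{t+1}\ge\ell(\Pi')+\rho_{t+1},$$
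where the first expression on the right is the cost of our scheme. Replace $z,\Pi$ by $z',\Pi'$. Claim 4 remains valid for walks to $S'_r$ with $r>a$. By Claim 1(a), $\Pi$ now avoids $W_{t+1}$ and $D_{t+1}$.

*Step* 3. If $j_{t+1}\le a$, put $q'_{t+1}=a$ and go to Step 4.

Let $r=j_{t+1}>a$. By Claim 4, $D_{t+1}$ meets $\Lambda$; let $w$ be its last node on $\Lambda$. Since $w\notin\Pi$, the node $w$ comes after $z$ on $\Lambda$. Let $\Lambda'$ follow $\Lambda$ up to $w$ and then $D_{t+1}$ to its end. The part of $D_{t+1}$ after $w$ avoids $\Lambda\cup\Pi$, so by Claim 4 it avoids $K$. Thus $\Lambda'$ avoids $K$. Using $\ell(D_{t+1})=-f_r(x_t)$, we obtain
$$\ell(\Lambda)\ge\ell(\Lambda')+g_a(x_t)+f_r(x_t).\tag{4.3}$$

If $r=q$, then $\ell(\Lambda')\ge0$, and hence $\mu+g_a(x_t)+f_q(x_t)\le f_q(x_0)$. Again $q_1,\dots,q_t$ can be replaced by $q'_1,\dots,q'_t$, and (4.2) gives a contradiction.

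If $r<q$, put $q'_{t+1}=r$ and replace $a,\Lambda$ by $r,\Lambda'$. The quantity $\mu$ grows by the last two terms of (4.3), so condition 2 is preserved. The walk $\Pi$ is unchanged.

*Step* 4. If $W_{t+1}$ avoids $\Lambda$, add it to $K$. We have a state at $t+1$.

Otherwise let $w$ be a common node. Then $\ell(\Lambda)\ge f_q(w)+g_a(w)$. Insert $w$ between $x_t$ and $x_{t+1}$, dividing $W_{t+1}$ into two parts that both belong to the diameter $P_{t+1}$. Use the upper labels $q'$ before $w$ and the old ones after $w$. By condition 2 the cost does not increase. Now delete the index 1, using (4.2). The result is a scheme of negative cost with $m$ indices and fewer edges, a contradiction. □

*Proof of Theorem* 1.1. Suppose that $G$ has no obstruction and that $\mathcal L$ is a minimal family not lockable in $G$. Among the networks arising from $G$ in which $\mathcal L$ cannot be locked fractionally, choose $N$ with the most perfect members.

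For $A\in\mathcal L$, take a multiflow that locks $\mathcal L-A$ and, subject to this, maximizes the weight separated by $A$. After multiplying all edges of $N$ by a suitable integer, we may assume that it is a decomposition $\mathcal P$. Lemma 3.1 provides an $A$-chain.

Form a network $N^+$ from a separate copy of each term of the chain. Then $N^+$ is connected and $A$ is perfect in it. Any other member that is perfect in $N$ separates all trails of $\mathcal P$, so it is perfect in $N^+$ too. Moreover, $\mathcal L$ cannot be locked in $N^+$. Otherwise we could replace a small multiple of the chain by the same multiple of a locking multiflow of $N^+$, and this would improve $\mathcal P$.

It follows from the choice of $N$ that all members are perfect. Passing to $N^+$, we may also assume that $N$ is connected. Apply Lemma 3.2, and take $\mathcal P$ and a chain for $A=A_k$. They satisfy (3.2).

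Identify walks with their incidence vectors. Consider the cone generated by the diameters that are paths, the edges between inner nodes, and the vectors $-P_1,\dots,-P_m$. Suppose that it contains $P_0+P_{m+1}$. Then small multiples of $P_0,\dots,P_{m+1}$ can be exchanged for diameters, without increasing any load and without changing the loads of the terminal edges. This keeps $\mathcal L-A$ locked and increases the weight separated by $A$, which is impossible.

By the Farkas lemma there is therefore a length function $\ell$ as above for which $P_1,\dots,P_m$ are tight and $\ell(P_0)+\ell(P_{m+1})<0$. Hence
$$f_1(x_0)+f_k(x_0)+g_1(x_m)+g_k(x_m)<0 .$$
For $m=0$ this contradicts $f_r+g_r\ge0$. For $m\ge1$ the left-hand side is the cost of the scheme formed by the chain with $p_t=1$ and $q_t=k$ for all $t$. This contradicts Lemma 4.1. □

## 5. Edge-disjoint paths.

The proofs of the positive parts of Theorems 1.2 and 1.3 begin in the same way. The hypotheses of each are inherited by subfamilies and by inner Eulerian subgraphs. They also survive the splitting of terminals, which in Theorem 1.3 is done along the boundary. Intervals never give a 4-obstruction.

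Take a counterexample network with the fewest edges and then the fewest sets. For $A\in\mathcal L$ choose a decomposition that locks $\mathcal L-A$ and has as many trails separated by $A$ as possible, and take an $A$-chain. The distinct trails of the chain form a subnetwork in which $A$ is perfect. If it were a proper subnetwork, locking $\mathcal L$ in it would improve the decomposition. Hence the network is connected and every member is perfect, so Lemma 3.2 applies.

Among all such decompositions for $A=A_k$ and all their chains, choose a chain with minimum $m$. Let $j_t$ be the label of $P_t$.

LEMMA 5.1. *We have $m\ge1$ and $1<j_1<k$. The trail $P_0$ avoids $P_{m+1}$, and it avoids some walk from $S_{j_1}$ to $T-A$.*

*Proof.* If $P_0$ met $P_{m+1}$, they could be rearranged into two diameters. So they avoid each other and $m\ge1$. By minimality, if $P_t=P_1$ for some $t>1$, then $W_t$ lies within $D_1$.

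Suppose that $j_1=1$. Rearrange $P_0$ and $P_1$ at $x_0$ into a diameter ending with $D_1$ and a trail from $S_1$ to $S_k$ containing $x_1$. This shortens the chain. The case $j_1=k$ is symmetric.

If $P_0$ meets $U_1$ at $z$, exchange the parts of $P_0$ and $P_1$ between $z$ and $x_0$. Again the new $P_0$ contains $x_1$ and $D_1$ remains the final part of a diameter, so the chain is shortened. Finally, $P_0$ avoids $D_2$ if $m\ge2$, since otherwise $P_1$ could be omitted. The required walk is $U_1D_2$ if $m\ge2$, and $U_1$ followed by a part of $P_2$ if $m=1$. □

In particular $k\ge3$, which already proves the locking theorem of [8].

*Proof of Theorem* 1.3. Pairwise crossing intervals cut the boundary into $2k$ arcs, and these are the classes of Lemma 3.2. So the ends of $P_0$ alternate on the boundary with the ends of the walk in Lemma 5.1. In a disc this is impossible.

If $\Sigma$ is a Möbius band, attach a disc to obtain a projective plane, and close each walk by a chord of this disc. Two closed curves in the projective plane have odd intersection number exactly when both are noncontractible. Hence the curve obtained from $P_0$ is noncontractible. Interchanging $A$ and $T-A$, we see that so is the curve obtained from $P_{m+1}$. But these two curves are disjoint, because the trails avoid each other and their ends do not alternate. This is a contradiction.

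For the negative part, take the tree with adjacent inner nodes $u,v$, where $u$ is joined to $t_1,t_3,t_5$ and $v$ to $t_2,t_4,t_6$. It can be drawn in a disc with $t_1,\dots,t_6$ in order on the boundary and with two crossings. So it embeds once two crosscaps are added. It also embeds in the torus with a hole that is glued from the three hexagons $u\,t_it_{i+1}\,v\,t_{i+3}t_{i+4}$ $(i=1,3,5$, indices modulo 6$)$. Every surface other than the disc and the Möbius band arises from one of these two by adding handles and crosscaps. The tree is a 6-obstruction, so section 2 applies. □

*Proof of Theorem* 1.2. Here $k=3$. We use the reversal of circuits familiar from two-commodity flows [14]. Let $R_1,R_2,R_3$ be three alternate classes of the six, and let $R'_i$ be the class opposite to $R_i$. Up to complementation the members of $\mathcal L$ are the sets $R_i\cup R_j\cup R'_l$, where $\{i,j,l\}=\{1,2,3\}$.

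As these sets are perfect, for each $l$ there is an orientation $F_l$ of the network, balanced at the inner nodes, in which the terminals of $R_i\cup R_j\cup R'_l$ are sources and the others are sinks. The arcs common to $F_i$ and $F_j$ form a flow $H_l$ of value $|R_l|$ from $R_l$ to $R'_l$. Call an edge *shared* if all three orientations agree on it. Every other edge lies in exactly one $H_l$. Choose the orientations with the fewest shared edges. If there are none, the three flows decompose into a locking family.

Otherwise let $uv$ be a shared arc; its ends are inner nodes. Let $X$ be the set of nodes from which $u$ is reachable in some $H_i$, and $Y$ the set of nodes reachable from $v$ in some $H_j$.

Suppose that $X$ and $Y$ meet. Then $uv$ lies on a directed circuit in $H_i\cup H_j$ for some $i,j$, possibly equal. This circuit is directed in $F_l$ for $l\ne i,j$. After it is reversed in $F_l$, none of its edges is shared, contrary to our choice.

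So $X$ and $Y$ are disjoint, and both induce connected subgraphs. By flow conservation $X$ meets each $R_i$ and $Y$ meets each $R'_i$. This contradicts (2.1). □

## 6. Consequences and an open problem.

Theorem 1.1 shows that a family is lockable in $G$ as soon as each three of its members are lockable in each subtree with at most six terminals. It also gives a recognition algorithm.

COROLLARY 6.1. *If $\mathcal L$ is given as a list, its lockability in $G$ can be decided in polynomial time.*

*Proof.* For each component of $G-T$, enumerate the quadruples and sextuples of terminals adjacent to it, together with a neighbor of each in the component. Check which bipartitions $\mathcal L$ induces on them. For a sextuple it remains to decide whether two prescribed triples of nodes lie in disjoint connected subgraphs. With a bounded number of prescribed nodes this is solvable in polynomial time [13]. □

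The Okamura–Seymour theorem [12] fails on the Möbius band, since their example on $K_{2,3}$ can be drawn there with all nodes on the boundary. It survives, however, for pairwise crossing demands.

COROLLARY 6.2. *Let $G$ be embedded in the Möbius band, with $s_1,\dots,s_k,t_1,\dots,t_k$ on the boundary in this cyclic order. Let $H$ consist of $h_i$ demand edges $s_it_i$ for each $i$. If $G+H$ is Eulerian and no cut contains more edges of $H$ than of $G$, then $G$ has edge-disjoint paths realizing the demands.*

*Proof.* Join each $s_i$ and each $t_i$ to a new terminal by $h_i$ parallel edges, and regard the old nodes as inner. By the cut condition, every interval of $k$ new terminals has $\lambda=\sum h_i$. Theorem 1.3 gives a family locking these intervals, and such a family joins only opposite terminals. □

*Remark.* Integrality is lost in the proof of Theorem 1.1 because one trail may be needed several times, both in a chain and in the exchanges of section 4. We conjecture that this loss is not essential: in the absence of obstructions, every family should be locked by an integer multiflow whenever the capacities are inner Eulerian. By the argument at the beginning of section 5, it would suffice to treat $k\ge4$ perfect half-circles.

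## REFERENCES

[1] H.-J. Bandelt and A. W. M. Dress, *A canonical decomposition theory for metrics on a finite set*, Adv. Math., 92 (1992), pp. 47–105.

[2] A. Chakrabarti, L. Fleischer, and C. Weibel, *When the cut condition is enough: A complete characterization for multiflow problems in series-parallel networks*, in Proc. 44th ACM Symposium on Theory of Computing, 2012, pp. 19–26.

[3] A. Dress, K. T. Huber, and V. Moulton, *An exceptional split geometry*, Ann. Comb., 4 (2000), pp. 1–11.

[4] A. Frank, A. V. Karzanov, and A. Sebő, *On integer multiflow maximization*, SIAM J. Discrete Math., 10 (1997), pp. 158–170.

[5] H. Hirai, *A note on multiflow locking theorem*, J. Oper. Res. Soc. Japan, 53 (2010), pp. 149–156.

[6] C. A. J. Hurkens, A. Schrijver, and É. Tardos, *On fractional multicommodity flows and distance functions*, Discrete Math., 73 (1988), pp. 99–109.

[7] A. V. Karzanov, *Minimum 0-extensions of graph metrics*, European J. Combin., 19 (1998), pp. 71–101.

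[8] A. V. Karzanov and M. V. Lomonosov, *Systems of flows in undirected networks*, in Mathematical Programming, O. I. Larichev, ed., Institute for System Studies, Moscow, 1978, pp. 59–66. (In Russian.)

[9] A. V. Karzanov and P. A. Pevzner, *A complete description of the class of cut-nondetermined maximum multicommodity flow problems*, in Combinatorial Methods for Flow Problems, Institute for System Studies, Moscow, 1979, pp. 70–81. (In Russian.)

[10] M. V. Lomonosov, *Combinatorial approaches to multiflow problems*, Discrete Appl. Math., 11 (1985), pp. 1–93.

[11] G. Naves and F. B. Shepherd, *When do Gomory–Hu subtrees exist?*, arXiv:1807.07331, 2018.

[12] H. Okamura and P. D. Seymour, *Multicommodity flows in planar graphs*, J. Combin. Theory Ser. B, 31 (1981), pp. 75–81.

[13] N. Robertson and P. D. Seymour, *Graph minors. XIII. The disjoint paths problem*, J. Combin. Theory Ser. B, 63 (1995), pp. 65–110.

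[14] B. Rothschild and A. Whinston, *On two-commodity network flows*, Oper. Res., 14 (1966), pp. 377–387.
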